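# The Price of Sparse Inputs With Time-Varying Support in Discrete-Time Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only $s$ of the $m$ actuators of a linear dynamical system may be active at each time step, how much extra control energy is needed? Simulations have suggested a factor of about $m/s$. We show that the worst-case factor is governed by the eigenvalue moduli of the transfer matrix. For an invertible transfer matrix and a long horizon, one schedule reaches every target with at most $O((m/s)(1+\eta)^2e^{\eta})$ times the fully actuated energy. Here $\eta=h(s+1)/s^2$, and $h$ is twice the larger of the logarithmic volume contraction and expansion rates. The bound holds for every input matrix and does not depend on the state dimension. Its exponent is optimal up to the factor $1+1/s$. Our general result also covers singular systems and finite horizons, and it determines the sparsity level needed for a given exponent to within three actuators. In dimension $n$, a horizon $K\gg n$ contributes a term of order $n^2/(sK)$ to the exponent, and this term is necessary. We also give a polynomial-time scheduler with the same guarantee up to absolute constants, and we extend the bound to Kalman filtering and linear-quadratic regulation.

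## I. Introduction

A controller that communicates over a band-limited network can often address only a few actuators at a time. For a linear dynamical system (LDS) $(A,B)$ with $n$ states and $m$ actuators, the qualitative effect of this constraint is known. The LDS is controllable with $s$-sparse inputs if and only if it is controllable and $s\ge n-\operatorname{Rank}A$ [1]. This test says nothing about the size of the inputs.

Kondapi, Sriram, Joseph, and Murthy [2] showed that, when $\operatorname{Rank}B=n$, a controllable schedule of the shortest length $\lceil n/s\rceil$ can be found efficiently. They then reduced its energy greedily; see [3] for a related scheduler and [4] for a survey. The energy guarantee in [2] depends on the initial schedule and does not compare sparse with full actuation. However, their experiments on consensus networks show that sparsity multiplies the average energy by roughly $m/s$. They establish this relation for $A=B=I$. Our aim is to find when this law holds, and what replaces it otherwise.

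Comparisons with full actuation are known when only the *average* number of active actuators is limited [5], [6]. As observed in [5], they cannot extend to a per-step limit without a further condition, because of the example $A=0$, $B=I$. The per-step problem is an instance of experimental design under partition constraints, which is hard to approximate in general [7].

Kadison–Singer-type theorems [8], [9] select vectors from groups, provided that every group has small leverage. They have recently been made algorithmic [10], [11]. The opposite regime, where large leverage allows a linearly independent selection, is treated in [12]. The time blocks of a controllability matrix need not satisfy either hypothesis, since their leverage can concentrate at the ends of the horizon. We overcome this by using time invariance.

Our contributions are as follows:

- We bound the energy cost of sparsity for all $A$ and $B$ by a soft count of the eigenvalues of $A$ that lie away from the unit circle. The $m/s$ bound is a special case. (See Section III.)
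- We show that the factor $m/s$, the spectral term, and the horizon term in the bound are all necessary. (See Section IV.)
- We give a deterministic polynomial-time scheduler. (See Section V.)
- We prove the corresponding bound for Kalman filtering with $s$ sensors per step and for linear-quadratic regulation with $s$ actuators per step. (See Section VI.)

**Notation:** $B_j$ is the $j$th column of $B$, and $B_{\mathcal S}$ consists of the columns indexed by $\mathcal S$. The symbol $\succeq$ denotes the positive semidefinite order, and $(a)_+=\max\{a,0\}$. Logarithms are natural. Throughout, $1\le s\le m$ and
$$\bar s=\frac{s^2}{s+1},\qquad\text{so that}\quad s-1<\bar s<s\quad\text{and}\quad \bar s\ge s/2 .$$

## II. The Price of Sparsity

Consider the LDS $x(k+1)=Ax(k)+Bu(k)$, with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, over $K$ time steps. A schedule is a tuple $\mathcal S=(\mathcal S_0,\dots,\mathcal S_{K-1})$ of subsets of $\{1,\dots,m\}$ with $|\mathcal S_k|\le s$. We index it by the time to go, so $u(K-1-k)$ is supported on $\mathcal S_k$. Define
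$$M_k=A^kBB^{\mathsf T}(A^k)^{\mathsf T},\qquad W_K=\sum_{k<K}M_k,\qquad W_{\mathcal S}=\sum_{k<K}A^kB_{\mathcal S_k}B_{\mathcal S_k}^{\mathsf T}(A^k)^{\mathsf T}.$$

**Definition 1 (Price of sparsity).** The price $\Pi=\Pi_s(A,B,K)$ is the least number such that $\Pi\,W_{\mathcal S}\succeq W_K$ for some schedule $\mathcal S$. It is $\infty$ if no such number exists.

Thus, a single schedule performs every state transfer with at most $\Pi$ times the fully actuated energy. In particular, the average energy studied in [2] satisfies $\operatorname{Tr}W_{\mathcal S}^{-1}\le\Pi\operatorname{Tr}W_K^{-1}$ when $W_K\succ0$.

The price does not depend on the state coordinates. If $A$ is invertible, the congruence by $A^{-(K-1)}$ maps the sequence $(M_k)$ to the reversed sequence of $(A^{-1},B)$. Hence,
$$\Pi_s(A,B,K)=\Pi_s(A^{-1},B,K).\tag{1}$$

**Definition 2 (Soft nullity).** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and let $h_j^{\pm}=(\pm2\log|\lambda_j|)_+\in[0,\infty]$. Put $h^\pm(A)=\sum_jh_j^\pm$ and $h(A)=\max_\pm h^\pm(A)$. For $\gamma>0$, the soft nullity of $A$ is
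$$\nu_A(\gamma)=\max_{\pm}\sum_{j=1}^n\min\{1,\;h_j^\pm/\gamma\}.$$

A mode whose energy changes by a factor of at least $e^\gamma$ per step is counted fully, and slower modes are counted fractionally. We have $\nu_A(\gamma)\le h(A)/\gamma$. As $\gamma\to\infty$, $\nu_A(\gamma)$ tends to the algebraic multiplicity of the eigenvalue $0$. For a stable system, $h(A)=-2\log|\det A|$.

## III. Upper Bound on the Price of Sparsity

We assume $K\ge15$ and treat two cases:

- **General systems:** $A$ and $B$ are arbitrary and $K\ge4n$. We set $\chi=n$.
- **Normal systems:** $A$ is normal, and $B$ has rank $n$ and condition number $\kappa$. We set $\chi=\log(2\kappa^2)$.

In either case, for $\gamma\ge1$, let
$$d=\nu_A(\gamma)+\frac{26n}{K}\Big(1+\frac{\chi}{\gamma}\Big).\tag{2}$$
Our main result is a quantitative counterpart of the condition $s\ge n-\operatorname{Rank}A$.

**Theorem 1.** If $d<\bar s$, then
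$$\Pi_s(A,B,K)\le\frac{m\,e^{\gamma-1}}{(\sqrt{\bar s}-\sqrt d)^2}.$$

The proof has two ingredients. For positive weights $w=(w_0,\dots,w_{K-1})$, define the weighted Gramian and the leverage of step $k$ by
$$W(w)=\sum_{k<K}w_kM_k,\qquad\tau_k(w)=w_k\operatorname{Tr}\big(W(w)^{-1}M_k\big).$$
The leverages sum to $n$, and $\tau_k$ does not increase when the other weights increase. Lowering weights to flatten leverage is a known device [13], but for general matrices the weights can become arbitrarily small. For an LDS, the spectrum limits how small they need to be.

**Proposition 1.** If $W_K\succ0$, there is $w\in[e^{1-\gamma},1]^K$ such that $\tau_k(w)\le d$ for all $k$, with $d$ as in (2).

*Proof.* See Appendix A. ∎

The second ingredient is a selection theorem, proved by the method of interlacing families [8]. It tolerates a leverage of almost $s$ per block, which is what makes the exponent sharp.

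**Proposition 2.** Let $v_{kj}\in\mathbb R^n$, for $0\le k<K$ and $1\le j\le m$, and let $Y\succeq0$. Suppose that $Y+\sum_{k,j}v_{kj}v_{kj}^{\mathsf T}=I$ and $\sum_j\|v_{kj}\|^2\le d$ for all $k$, where $0<d<\bar s$. Put
$$\rho=\frac{(\sqrt{\bar s}-\sqrt d)^2}{m},\qquad t=\frac{\bar s-\sqrt{\bar s d}}{m}.$$
Then there are sets $\mathcal S_k$ of size $s$ such that $tY+\sum_k\sum_{j\in\mathcal S_k}v_{kj}v_{kj}^{\mathsf T}\succeq\rho I$.

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Suppose that $W_K\succ0$, and take $w$ from Proposition 1. Apply Proposition 2 with $Y=0$ and
$$v_{kj}=\sqrt{w_k}\,W(w)^{-1/2}A^kB_j.\tag{3}$$
Since $e^{1-\gamma}\le w_k\le1$, we get $W_{\mathcal S}\succeq\rho W(w)\succeq\rho e^{1-\gamma}W_K$.

If $W_K$ is singular, we are in the general case, so $K\ge n$. Approximate $(A,B)$ by controllable pairs. The inequality passes to the limit because $\nu_A(\gamma)$ is continuous in $A$ and there are finitely many schedules. ∎

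To state the consequences, let
$$g(\eta)=\big(1+\eta+\sqrt{\eta+\eta^2}\big)^2e^\eta .$$
Note that $g(0)=1$ and $g(\eta)\le4(1+\eta)^2e^\eta$.

**Corollary 1.**

(a) Along any sequence of systems with $s\to\infty$ and $\nu_A(1)+n\chi/K=o(s)$, we have $\Pi\le(1+o(1))\,m/s$.

(b) If $A$ is invertible, then
$$\limsup_{K\to\infty}\ \sup_B\ \Pi_s(A,B,K)\le\frac m{\bar s}\;g\Big(\frac{h(A)}{\bar s}\Big).$$

(c) If $A$ is invertible and $K\ge208n$, then for every $B$,
$$\Pi_s(A,B,K)\le24\,\frac ms\exp\Big(\frac{8h(A)}s+\frac{208n^2}{sK}\Big).$$

*Proof.* For (a), take $\gamma=1$. For (b), take $\gamma=1+\eta$ with $\eta=h(A)/\bar s$. The limit of $d$ is then at most $\bar s\eta/(1+\eta)$. For (c), take $\gamma=1+4(h(A)+26n^2/K)/\bar s$, which gives $d\le\bar s/2$. ∎

*Remark (consensus networks):* The experiments in [2] use $A=I-\mathcal L/n$, where $\mathcal L$ is a graph Laplacian. By convexity, $\min\{1,-2\log(1-x)\}\le2.6x$ on $[0,1]$. So $\nu_A(1)\le2.6\operatorname{Tr}(\mathcal L)/n$, which is $2.6$ times the average degree. Thus, for every graph, the price is at most $(1+o(1))m/s$ once $s$ is large compared with one plus the average degree and $Ks\gg n\log(2\kappa)$. This is an asymptotic form of the upper bound observed in [2].

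## IV. Lower Bounds on the Price of Sparsity

If all columns of $B\neq0$ are equal, then $\Pi=m/s$ for every $A$. The next theorem shows that the other features of Theorem 1 are also necessary.

**Theorem 2.**

(a) Let $A$ have distinct nonzero eigenvalues, and let $m>s$ and $\gamma>0$. If $\nu_A(\gamma)\ge s+1$, there is $B$ such that $(A,B)$ is controllable and $\Pi_s(A,B,K)\ge e^\gamma$ for every $K$.

(b) Let $A=\lambda I$ with $0<\lambda\le1$, let $B=I$, and put $\eta=h(A)/s$. Then for every $K$,
$$\Pi_s(A,B,K)\ge\lambda^2\,\frac ms\,\frac{e^{\eta-1}}{1+\eta}.$$

(c) There is an absolute constant $c>0$ with the following property. If $s\le cn$ and $K\ge n$, some $A$ with all eigenvalues equal to $1$ has $\Pi_s(A,I,K)\ge c\exp(cn^2/(sK))$.

(d) If $K\le n-s$ and $A$ is the cyclic shift, then $\Pi_s(A,B,K)$ is unbounded over invertible $B$.

*Proof.* See Appendix C. ∎

For a generic $A$ and long horizons, Theorem 1 and part (a) locate a threshold:

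- If $s\ge\nu_A(\gamma)+2$, every $B$ has $\Pi\le2ms\,e^\gamma$.
- If $s\le\nu_A(\gamma)-1$, some $B$ has $\Pi\ge e^\gamma$.

Part (b) shows that the factors $m/s$ and $e^{h/s}$ occur together. So the exponent $h/\bar s$ in Corollary 1(b) is optimal up to the factor $1+1/s$.

Parts (c) and (d) separate three time scales for systems with unimodular eigenvalues and $\operatorname{Rank}B=n$, when $s\le cn$. Controllability takes $\lceil n/s\rceil$ steps [2]. A price that is bounded uniformly in $B$ takes order $n$ steps. A guarantee with no exponential loss takes order $n^2/s$ steps, up to a logarithmic factor.

## V. Polynomial-Time Scheduling Algorithm

The proof of Proposition 2 is not algorithmic. At the cost of absolute constants, we can replace it by the following result.

**Fact ([10, Theorem 1.1]).** Given rational Hermitian matrices $H_i$ of rank at most one, a deterministic polynomial-time algorithm finds signs $\epsilon_i$ with $\|\sum_i\epsilon_iH_i\|\le13\|\sum_iH_i^2\|^{1/2}$.

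We use it by repeated halving, a standard technique in frame sparsification [9], [14]. Let $c_0=10^{-7}$.

**Algorithm 1: Reweight-and-halve actuator scheduling**

*Input:* $A$, $B$, $K$, $s$, with $W_K\succ0$.

1. Set $w=\mathbf 1$. While some $\tau_k(w)\ge2c_0s$, halve $w_k$.
2. Define $v_{kj}$ by (3). Let $a$ be the least integer with $s2^a\ge2m$, and set
$$n_{kj}=\big\lceil2^{a-2}\big(s/m+\|v_{kj}\|^2/(2c_0)\big)\big\rceil .$$
For each $k$, form a list with $n_{kj}$ copies of $v_{kj}/\sqrt{n_{kj}}$ for each $j$. Pad it with zero vectors to length $s2^a$.
3. Repeat $a$ times:
   - Pair the entries within each list, pairing copies of the same actuator as far as possible.
   - Stack each pair $(p,q)$ into a vector $z\in\mathbb R^{2n}$, and apply the Fact to the matrices $zz^{\mathsf T}$ of all the lists together.
   - Replace the pair by $\sqrt2\,p$ if its sign is $+1$, and by $\sqrt2\,q$ otherwise.

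*Output:* The sets $\mathcal S_k$ of actuators that survive in the lists.

**Theorem 3.** If $d$ in (2) satisfies $d\le c_0s$, then Algorithm 1 returns an $s$-sparse schedule with
$$W_{\mathcal S}\succeq\frac s{10m}\,e^{1-\gamma}\,W_K .$$
The number of arithmetic operations and square roots is polynomial in $n,m,K,\gamma$.

*Proof.* See Appendix D. ∎

There is an absolute constant $C$ such that the hypothesis holds for every invertible $A$, every $s\ge1$, and every $K\ge Cn$, with $\gamma=1+C(h(A)+n^2/K)/s$. So Corollary 1(c) is attained in polynomial time, with larger constants.

## VI. Sparse Sensing and Control of Noisy Systems

By duality, the results above apply to sensor schedules for recovering an unknown initial state. We now add process noise:
$$x(k+1)=Ax(k)+v(k),\qquad y(k)=Cx(k)+e(k),\qquad C\in\mathbb R^{m\times n}.$$
Here $v(k)\sim\mathcal N(0,\Sigma_v)$, $e(k)\sim\mathcal N(0,I)$, and $x(0)\sim\mathcal N(0,P_0)$ are independent. Let $P\succeq0$ solve the Riccati equation
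$$P=A\big(P-PC^{\mathsf T}(I+CPC^{\mathsf T})^{-1}CP\big)A^{\mathsf T}+\Sigma_v,$$
and assume $P_0\preceq P$. The role of $h(A)$ is now played by
$$H=\log\det(I+CPC^{\mathsf T}),$$
which is twice the information rate of the filter that uses all sensors.

Let $\Sigma_{\mathcal S}$ be the conditional covariance of $(x(0),\dots,x(K))$ given the entries of $y(k)$ indexed by $\mathcal S_k$, for $0\le k<K$. Let $\Sigma(\sigma^2)$ be the conditional covariance given all $m$ sensors, when their noise variance is $\sigma^2$ instead of $1$.

**Theorem 4.** For every $K$ and $s$, there is a schedule with $s$ sensors per step such that
$$\Sigma_{\mathcal S}\preceq\Big(1-\frac s{4m}\Big)^{-1}\Sigma(\sigma^2),\qquad\sigma^2=\frac m{\bar s}\;g\Big(\frac H{\bar s}\Big).$$

*Proof.* See Appendix E. ∎

So, for large $s\gg H$, reading $s$ well-chosen sensors is nearly as good as reading all of them with $m/s$ times the noise variance.

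*Remark (linear-quadratic regulation):* Replace $(A,C,\Sigma_v)$ by $(A^{\mathsf T},B^{\mathsf T},Q)$. The filter recursion then becomes the Riccati recursion of the regulator with state weight $Q$, input weight $I$, and terminal weight $P_0$. Hence, one $s$-sparse actuator schedule achieves, for every initial state, at most $4/3$ times the fully actuated cost with input weight $\sigma^2I$.

## VII. Conclusion

We bounded the energy cost of per-step sparsity by the spectrum of the transfer matrix and gave nearly matching lower bounds. The cost is at most about $m/s$ when $s$ is large compared with the soft nullity and the horizon is long enough. In general, an additional factor exponential in $h(A)/s$ is necessary.

Several questions remain open. The optimal exponent lies between $h/s$ and $h(s+1)/s^2$, which differ by a factor of two at $s=1$. The constants in Algorithm 1 are far from practical. Finally, Theorem 4 concerns estimates made at the end of the horizon, and it does not give one schedule that is good at all intermediate times.

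## Appendix A: Proof of Proposition 1

For invertible $A$ and $W_L\succ0$, define
$$H_L=\log\frac{\det W_{L+1}}{\det(AW_LA^{\mathsf T})}=\log\det\big(I+B^{\mathsf T}(AW_LA^{\mathsf T})^{-1}B\big).$$
We first show that $H_L$ controls the weights at one end of the horizon. We then bound $H_L$ by the spectrum and join the two ends.

### A. Weights at one end

**Lemma 1.** Let $A$ be invertible, $W_L\succ0$, $\delta>0$, and let $N>n/\delta$ be an integer. There is a nondecreasing sequence $(w_k)_{k\ge0}$ with $w_0\ge e^{-(H_L/\delta-1)_+}$ and $w_k=1$ for $k\ge N-1$, such that
$$w_k\operatorname{Tr}\Big(M_k\Big(\sum_{i<k+N+L}w_iM_i\Big)^{-1}\Big)\le\delta\qquad\text{for all }k\ge0.\tag{4}$$

*Proof.* For $a\in\mathbb R^N$, set $a_k=0$ for $k\ge N$, and define
$$X(a)=\sum_{k<N+L}e^{a_k}M_k,\qquad F(a)=\log\det X(a).$$
By the Cauchy–Binet formula, $\det X(a)$ is a nonnegative combination of exponentials of linear forms. So $F$ is convex. It is bounded below because $X(a)\succeq A^NW_L(A^N)^{\mathsf T}$.

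Hence $F(a)-\delta\sum_{k<N}a_k$ has a minimizer $a$ over $a\le0$. Write $\tau_k=\partial_kF(a)=e^{a_k}\operatorname{Tr}(X(a)^{-1}M_k)$. For $k<N$, optimality gives
$$\tau_k\le\delta,\qquad\text{with equality if }a_k<0.\tag{5}$$
Since $\sum_k\tau_k\le n<N\delta$, we have $a_k=0$ for some $k<N$.

Now compare $a$ with its shift $a'_k=a_{k+1}$. By convexity,
$$F(a')-F(a)\ge\sum_{k<N}\tau_k(a_{k+1}-a_k)\ge\delta\sum_{k<N}(a_{k+1}-a_k)=-\delta a_0.\tag{6}$$
The second inequality holds term by term, because $\tau_k<\delta$ forces $a_k=0\ge a_{k+1}$.

For an upper bound, let $Z=X(a)-e^{a_0}M_0$. Then $AX(a')A^{\mathsf T}=Z+M_{N+L}$ and $Z\succeq A^NW_L(A^N)^{\mathsf T}$. For fixed $M\succeq0$, the ratio $\det(Z+M)/\det Z$ is nonincreasing in $Z\succ0$. Therefore,
$$\frac{\det(Z+M_{N+L})}{\det Z}\le\frac{\det W_{L+1}}{\det W_L}.$$
Also, $\det Z\le e^{-\tau_0}\det X(a)$, since $1-x\le e^{-x}$. These two bounds give $F(a')-F(a)\le H_L-\tau_0$. Together with (5) and (6), this yields $-a_0\le(H_L/\delta-1)_+$.

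Finally, let $w_k=\max_{j\le k}e^{a_j}$. For each $k$, there is $j\le\min\{k,N-1\}$ with $w_k=e^{a_j}$. Since $w_{i+k-j}\ge e^{a_i}$ for all $i$, the sum in (4) dominates $A^{k-j}X(a)(A^{k-j})^{\mathsf T}$. So the left side of (4) is at most $\tau_j\le\delta$. ∎

### B. Spectral bound on $H_L$

The next lemma is a variant of a lemma of Halász, which is used for scalar exponential sums in [15].

**Lemma 2.** For every complex $\lambda\ne0$ and integer $\ell\ge1$, there is a polynomial $p$ of degree at most $\ell$ such that $p(\lambda)=0$, $|p|\le1$ on the unit circle, and
$$-\log|p(0)|^2\le(-2\log|\lambda|)_++\frac{2\pi}{\ell+1}.$$

*Proof.* By rotation, assume $\lambda>0$. Let $q=\ell+1$ and
$$T(z)=q^{-2}\Big(\sum_{k<q}z^k\Big)\Big(\sum_{k<q}z^{-k}\Big).$$
By the Cauchy–Schwarz inequality, $T(\lambda)\ge1$. For $z=e^{2ix}$,
$$\frac1{T(z)}=\frac{q^2\sin^2x}{\sin^2qx}=\sum_{k=0}^{q-1}\frac{\sin^2x}{\sin^2(x+k\pi/q)}\ge1+\frac{q^2\sin^2x}{\pi^2}.$$
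The last step holds because $x+k\pi/q$ lies within $\pi/q$ of $\pi\mathbb Z$ for some $k\ne0$. So the mean of $-\log(1-T/T(\lambda))$ over the circle is at most
$$\frac1\pi\int_0^\pi\log\Big(1+\frac{\pi^2}{q^2\sin^2x}\Big)dx=2\operatorname{arsinh}\frac\pi q\le\frac{2\pi}q.$$

By the Fejér–Riesz theorem, $1-T(z)/T(\lambda)=f(z)f(1/z)$ for a real polynomial $f$ of degree at most $\ell$ with no zeros in the open unit disc. Then $|f|\le1$ on the circle, and $f$ vanishes at $\max\{\lambda,1/\lambda\}$. Jensen's formula gives $-\log f(0)^2\le2\pi/q$. Take $p=f$ if $\lambda\ge1$, and $p(z)=f(z)(\lambda-z)/(1-\lambda z)$ otherwise. ∎

**Lemma 3.** Let $A$ be invertible.

(a) If $(A,B)$ is controllable and $L\ge n$, then $H_L\le h^-(A)+2\pi n^2/L$.

(b) If $A$ is normal and $B$ has rank $n$ and condition number $\kappa$, then $H_L\le h^-(A)+(2n/L)\log(2\kappa^2)$.

*Proof.* (a) We build an annihilating filter in the manner of a Blaschke–Potapov product. For an $m\times m$ matrix polynomial $Q(z)=\sum_kQ_kz^k$, write $B\star Q=\sum_kA^kBQ_k$. Then $(B\star Q)\star Q'=B\star(QQ')$.

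Choose $A$-invariant subspaces $0=E_0\subset\dots\subset E_n=\mathbb C^n$ such that $A$ acts on $E_j/E_{j-1}$ as $\lambda_j$. Let $p_j$ be given by Lemma 2 for $\lambda_j$, with $\ell=\lfloor L/n\rfloor$.

Suppose that the columns of an $n\times m$ matrix $D$ lie in $E_j$. There is a unit vector $u\in\mathbb C^m$ such that $D$ maps $u^\perp$ into $E_{j-1}$. Then
$$D\star\big(I-uu^*+p_j(z)uu^*\big)=D(I-uu^*)+p_j(A)Duu^*$$
has its columns in $E_{j-1}$. Start from $D=B$ and do this for $j=n,\dots,1$. The product $Q$ of the $n$ factors has degree at most $L$ and satisfies
$$B\star Q=0,\qquad\det Q_0=\prod_jp_j(0),\qquad\|Q(z)\|\le1\ \text{ for }|z|=1.$$
By Parseval's identity, $\sum_kQ_k^*Q_k\preceq I$.

The relation $B\star Q=0$ reads $B=RZ$, where $R=[AB\ \cdots\ A^LB]$ and $Z$ has the blocks $-Q_kQ_0^{-1}$ for $1\le k\le L$. Since $RR^{\mathsf T}=AW_LA^{\mathsf T}$,
$$I+B^{\mathsf T}(AW_LA^{\mathsf T})^{-1}B\preceq I+Z^*Z\preceq(Q_0^{-1})^*Q_0^{-1}.$$
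So $H_L\le-\sum_j\log|p_j(0)|^2$. The claim follows because $\ell+1>L/n$.

(b) The increments
$$\log\det W_{k+1}-\log\det W_k=\log\det\big(I+(A^kB)^{\mathsf T}W_k^{-1}A^kB\big)$$
are nonincreasing in $k$, because $W_{k+1}\succeq AW_kA^{\mathsf T}$. With $\ell=\lceil L/2\rceil$, the increment at $k=L$ is therefore at most
$$\frac1\ell\log\frac{\det W_{2\ell}}{\det W_\ell}\le\frac1\ell\sum_j\log\big(\kappa^2(1+|\lambda_j|^{2\ell})\big)\le h^+(A)+\frac n\ell\log(2\kappa^2).$$
Subtracting $2\log|\det A|=h^+(A)-h^-(A)$ gives the result. ∎

### C. Joining the two ends

We may assume that $A$ is invertible. Otherwise, apply the result to $A+\varepsilon I$ and take a convergent subsequence of the weights as $\varepsilon\to0$.

Let $N=\lfloor K/26\rfloor+1$ and $L=\lfloor K/2\rfloor-2N$. Since $K\ge15$, we have $L\ge K/4$.

Let $r$ be the number of eigenvalues with $h_j^-\ge\gamma$, and let $(A',B')$ be the quotient of $(A,B)$ by their spectral subspace. This pair is controllable. In the normal case, $A'$ is normal, and $B'$ has full row rank and condition number at most $\kappa$.

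The leverage $\tau_k(w)$ is the trace of the $k$th diagonal block of the orthogonal projection onto the row space of $[\sqrt{w_k}A^kB]_{k<K}$. The corresponding row space of $(A',B')$ is a subspace of codimension $r$. Hence the leverages $\tau_k'$ of $(A',B')$ satisfy
$$\tau_k(w)\le\tau'_k(w)+r.\tag{7}$$

Put $\delta=d-r$. By (2), $N\delta>n$. By Lemma 3,
$$H_L(A',B')\le\gamma\big(\nu_A(\gamma)-r\big)+\frac{26n\chi}K\le\gamma\delta .$$
So Lemma 1, applied to $(A',B')$, gives a sequence $w^-$ with values in $[e^{1-\gamma},1]$. If $r=n$, we take $w^-\equiv1$. The same construction for $(A^{-1},B)$ gives a sequence $w^+$. Define
$$w_k=\min\{w_k^-,\;w^+_{K-1-k}\}.$$

Let $k\le(K-1)/2$. Every $i<k+N+L$ satisfies $K-1-i\ge N$, so $w_i=w_i^-$. Thus (4) gives $\tau_k'(w)\le\delta$, and (7) gives $\tau_k(w)\le d$. The remaining values of $k$ follow by the time reversal used in (1). ∎

## Appendix B: Proof of Proposition 2

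A real polynomial is *stable* if it is zero or has no root with all variables in the open upper half-plane. Stability is preserved by differentiation, by identifying variables, and by fixing a variable at a real value. The polynomial $\det(X+\sum_kz_kV_k)$ is stable when $X$ is symmetric and $V_k\succeq0$.

A point $a$ is *above the roots* of $P$ if $P>0$ on $a+\mathbb R_{\ge0}^K$. Above the roots of a stable $P$, the barriers $\Phi_i=\partial_iP/P$ are nonnegative and nonincreasing in each variable. These facts can be found in [8].

For a polynomial $f$ of degree at most $m$, define
$$\Lambda[f]=\binom ms^{-1}\times\Big(\text{coefficient of }\zeta^s\text{ in }(1+\zeta)^mf\big(\tfrac\zeta{1+\zeta}\big)\Big).$$
Then $\Lambda[1]=1$. Applied to one variable of a stable polynomial, $\Lambda$ preserves stability, because $\zeta\mapsto\zeta/(1+\zeta)$ preserves the upper half-plane.

Since $\det(X+\sum_jz_jv_jv_j^{\mathsf T})$ is affine in each $z_j$,
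$$\prod_j(1+\zeta_j)\,\det\Big(X+\sum_j\frac{\zeta_j}{1+\zeta_j}v_jv_j^{\mathsf T}\Big)=\sum_{\mathcal T}\Big(\prod_{j\in\mathcal T}\zeta_j\Big)\det\Big(X+\sum_{j\in\mathcal T}v_jv_j^{\mathsf T}\Big).\tag{8}$$
Thus $\Lambda[\det(X+z\sum_{j\le m}v_jv_j^{\mathsf T})]$ is the average of $\det(X+\sum_{j\in\mathcal T}v_jv_j^{\mathsf T})$ over the sets $\mathcal T$ of size $s$.

### A. A univariate inequality

**Lemma 4.** Let $0<t<1$ and $t(m+\varphi)\le\bar s$. Let $f(z)=\prod_{l=1}^{m-1}(1+\beta_l(z-t))$, where $\beta_l\ge0$ and $\sum_l\beta_l\le\varphi$. Then $\Lambda[(z-t)f]\ge0$.

*Proof.* We use the following standard barrier step, in the style of [16]. Let $G$ be a nonconstant real-rooted polynomial, let $b$ be above its roots, and let $G'(b)/G(b)\le1/\Delta$. Then $b-\Delta$ is above the roots of $G'$, and $G''/G'\le1/\Delta$ there.

This is trivial in degree one. In higher degree, the distances $y_i$ from $b$ to the roots exceed $\Delta$, which gives the first assertion. The numbers $u_i=\Delta/(y_i-\Delta)$ satisfy $\sum_iu_i/(1+u_i)\le1$. By the Cauchy–Schwarz inequality, $(\sum u_i)^2\le\sum u_i(1+u_i)$. So, at $b-\Delta$,
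$$\Delta\,\frac{G''}{G'}=\frac{(\sum u_i)^2-\sum u_i^2}{\sum u_i}\le1 .$$

Now put $\theta=t/(1-t)$. With $z=\zeta/(1+\zeta)$, we have $(1+\zeta)^m(z-t)f(z)=(1-t)(\zeta-\theta)\tilde f(\zeta)$, where
$$\tilde f(\zeta)=\prod_{l=1}^{m-1}\big(1+\zeta+\beta_l(1-t)(\zeta-\theta)\big).$$
This polynomial has degree $m-1$, the point $\theta$ is above its roots, and
$$\theta\,\frac{\tilde f'(\theta)}{\tilde f(\theta)}=t\sum_l\big(1+\beta_l(1-t)\big)\le\bar s .$$

Apply the barrier step $s-1$ times with $\Delta=\theta/\bar s$, and let $G=\tilde f^{(s-1)}$. The point
$$b=\theta-(s-1)\Delta=\frac{\Delta}{s+1}$$
is above the roots of $G$, and $G'(b)/G(b)\le1/\Delta$.

A root at distance $y$ from $b$ has $y\ge\Delta$. So it is negative, and its distance from $0$ is at least $ys/(s+1)$. Therefore $G(0)>0$ and
$$\frac{G'(0)}{G(0)}\le\frac{s+1}{s\Delta}=\frac s\theta .$$
The $s$th derivative of $(\zeta-\theta)\tilde f$ at $0$ equals $sG(0)-\theta G'(0)$, which is thus nonnegative. ∎

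### B. Averaging over one block preserves the barriers

**Lemma 5.** Let $t$ and $\varphi$ be as in Lemma 4. Let $P$ be stable, of degree at most $m$ in each variable. Suppose that $t\mathbf 1$ is above its roots and that all its barriers there are at most $\varphi$. Then the polynomial $\Lambda_jP$, obtained by applying $\Lambda$ to $z_j$, has the same properties in the remaining variables.

*Proof.* Fix $a\ge t\mathbf 1$ with $a_j=t$. Let $p(z)$ be the restriction of $P$ to the line through $a$ in direction $j$. Then
$$p(z)=p(t)\prod_{l=1}^m\big(1+\beta_l(z-t)\big),\qquad\beta_l\ge0,\qquad\sum_l\beta_l=\Phi_j(a)\le\varphi .$$
Let $p_l=p/(1+\beta_l(z-t))$. By Lemma 4, removing a factor from such a product does not increase $\Lambda$. Hence,
$$\Lambda[p]\ge\Lambda[p_l]\ge p(t)>0.\tag{9}$$
As $a$ was arbitrary, $t\mathbf 1$ is above the roots of $\Lambda_jP$.

Let $i\ne j$. On the same line, $\partial_iP/P$ is a real rational function of $z$. By stability, its imaginary part is nonpositive in the upper half-plane. So it is an affine function with nonpositive slope plus simple real poles with positive residues. It is nonnegative for $z\ge t$, so the slope is zero. Thus, on this line,
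$$\partial_iP=cp+\sum_l\alpha_lp_l,\qquad\alpha_l\ge0,\qquad c+\sum_l\alpha_l=\Phi_i(a).$$
By (9), $\partial_i\Lambda_jP=\Lambda[\partial_iP]\le\Phi_i(a)\Lambda[p]\le\varphi\,\Lambda[p]$, as required. ∎

### C. Completing the proof

Let $V_k=\sum_jv_{kj}v_{kj}^{\mathsf T}$ and $X_{\mathcal S}=tY+\sum_k\sum_{j\in\mathcal S_k}v_{kj}v_{kj}^{\mathsf T}$. Put $\varphi=d/(t-\rho)$. The definitions of $t$ and $\rho$ give $0<\rho<t<1$ and $t(m+\varphi)=\bar s$.

Fix $x\le\rho$, and let $P(z)=\det(tY+\sum_kz_kV_k-xI)$. The point $t\mathbf 1$ is above the roots of $P$, and the barriers there are $\operatorname{Tr}V_k/(t-x)\le\varphi$. Apply Lemma 5 to each variable in turn, using (9) for the last one. By (8), we get
$$q(x):=\sum_{\mathcal S}\det(X_{\mathcal S}-xI)>0\qquad\text{for all }x\le\rho,\tag{10}$$
where the sum is over the schedules with $|\mathcal S_k|=s$ for all $k$.

The terms of this sum form an interlacing family, as in [17]; we include the argument. Apply (8) to all the vectors, with $X=tY+yI$. The result is stable in $y$ and the variables $\zeta_{kj}$. Substitute $\zeta_{kj}=\omega_{kj}\zeta_k$ with $\omega_{kj}>0$, and extract the coefficient of $\prod_k\zeta_k^s$. This shows that
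$$\sum_{\mathcal S}\Big(\prod_k\prod_{j\in\mathcal S_k}\omega_{kj}\Big)\det(X_{\mathcal S}-xI)$$
is real-rooted. By normalizing and letting some weights tend to $0$ or $\infty$, the same holds after fixing any feasible membership pattern of some pairs $(k,j)$.

Split such a restricted unweighted sum as $q_0+q_1$, according to the membership of one more pair. Then $q_0+\omega q_1$ is real-rooted for all $\omega>0$. If both parts are nonzero, they have a common interlacing. So one of them has a smallest root at least as large as that of $q_0+q_1$ [8], [18].

Starting from (10) and repeating this step, we reach a schedule with $\lambda_{\min}(X_{\mathcal S})\ge\rho$. ∎

## Appendix C: Proof of Theorem 2

**(a)** By (1), we may assume that the stable eigenvalues attain the maximum in $\nu_A(\gamma)$. In suitable real coordinates, $A=A_0\oplus A_1$, where $A_0$ is the stable part. Let $h_1\ge h_2\ge\dots>0$ be the values $h_j^-$ of $A_0$. There are at least $s+1$ of them, and
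$$\sum_jh_j=\sum_j\min\{h_j,\gamma\}+\sum_j(h_j-\gamma)_+\ge\sum_{j\le s+1}\max\{h_j,\gamma\}.$$
So there are $b_1\ge\dots\ge b_{s+1}$ with $b_j\ge\max\{h_j,\gamma\}$ and $\sum b_j=\sum h_j$. Put $b_j=0$ for $j>s+1$. Then $(b_j)$ majorizes $(h_j)$.

The real form of the Weyl–Horn theorem [19] states that a real matrix exists with a prescribed conjugation-invariant nonzero spectrum and prescribed singular values, provided that the logarithms of the singular values majorize those of the eigenvalue moduli. We obtain a real matrix with the spectrum of $A_0$ and singular values $e^{-b_j/2}$. The eigenvalues are distinct, so this matrix is similar to $A_0$, and we may assume that it equals $A_0$.

The matrix $I-A_0A_0^{\mathsf T}$ is positive semidefinite of rank $s+1$. Choose $B_0$ with $m$ columns and $B_0B_0^{\mathsf T}=I-A_0A_0^{\mathsf T}$. The infinite-horizon Gramian of $(A_0,B_0)$ is $I$. Stack $B_0$ on any $B_1$ for which $(A_1,B_1)$ is controllable. The resulting pair $(A,B)$ is controllable.

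Given a schedule, choose a unit vector $x$ in the span of the left singular vectors of $A_0$ for $b_1,\dots,b_{s+1}$, orthogonal to the columns of $B_0$ indexed by $\mathcal S_0$. Extend it by zeros, and let $\alpha=\sum_{1\le k<K}x^{\mathsf T}M_kx$. Then
$$x^{\mathsf T}W_{\mathcal S}x\le\alpha\le\|A_0^{\mathsf T}x\|^2\le e^{-\gamma},\qquad x^{\mathsf T}W_Kx\ge\alpha+1-e^{-\gamma}\ge e^\gamma\alpha .$$
Since $x^{\mathsf T}W_Kx>0$, it follows that $\Pi\ge e^\gamma$.

**(b)** Let $a=\lfloor n\eta/(s(1+\eta))\rfloor$. At least $n-as\ge n/(1+\eta)$ coordinates belong to no $\mathcal S_k$ with $k<a$. The corresponding diagonal entries of $W_{\mathcal S}$ sum to at most $s\lambda^{2a}\sum_{k<K}\lambda^{2k}$, while $W_K=(\sum_{k<K}\lambda^{2k})I$. Thus,
$$\Pi\ge\frac{n\,\lambda^{-2a}}{s(1+\eta)}.$$
Finally, $m=n$ and $\lambda^{-2a}\ge\lambda^2e^{\eta^2/(1+\eta)}\ge\lambda^2e^{\eta-1}$.

**(c)** Since $1\le s\le cn$, we may assume that $n$ is large. Identify $\mathbb R^n$ with the real polynomials of degree less than $n$, with the normalized $L^2$ norm on the unit circle. Let $A^{\mathsf T}$ be multiplication by $1+\beta z$ modulo $z^n$, where $\beta=n/(40K)$. For a small absolute constant $\varepsilon$, let $l=\lfloor\varepsilon n\rfloor$ and
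$$U=\{(1-z)^{n-l}f(z):\deg f<l\}.$$

Consider the arcs $J=\{|1-z|^2\ge7/2\}$ and $E=\{|1-z|^2\le3\}$. Lagrange interpolation at $l$ equally spaced points of $J$ gives $\|f\|\le C^l\max_J|f|$, with $C$ absolute. Every unit vector $x$ satisfies $|x(z)|^2\le n$ on the circle. So, for a unit vector $x=(1-z)^{n-l}f\in U$,
$$\int_E|x|^2\le3^{n-l}\|f\|^2\le nC^{2l}(6/7)^{n-l}\le e^{-n/10},$$
provided that $\varepsilon$ is small and $n$ is large.

Outside $E$, we have $|1+\beta z|^2\le1-\beta+\beta^2\le e^{-\beta/2}$. On $E$, we have $|1+\beta z|^{2k}\le e^{n/20}$ for $k<K$. Reduction modulo $z^n$ does not increase the norm, so
$$x^{\mathsf T}M_kx\le e^{-\beta k/2}+e^{-n/20}.$$

Let $a=\lfloor(l-1)/s\rfloor$. If $c$ is small, then $a\ge\varepsilon n/(2s)$. Given a schedule, choose a unit vector $x\in U$ orthogonal to all $A^kB_j$ with $k<a$ and $j\in\mathcal S_k$. The smallest singular value of $A$ is at least $1-\beta$. Hence,
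$$x^{\mathsf T}W_{\mathcal S}x\le\frac1\beta\Big(4e^{-\beta a/2}+\frac n{40}e^{-n/20}\Big),\qquad x^{\mathsf T}W_Kx\ge\sum_{k<K}(1-\beta)^{2k}\ge\frac1{4\beta}.$$
The claim follows because $\beta a/2\ge\varepsilon n^2/(160sK)$ and $n^2/(sK)\le n$.

**(d)** Index the coordinates and actuators by $0,\dots,n-1$. Let $Ae_i=e_{i+1\bmod n}$ and $B=\operatorname{diag}(1,b,\dots,b^{n-1})$ with $b>0$. Since $n-K+1>s$, some $i\ge K-1$ is not in $\mathcal S_0$. Then
$$(W_{\mathcal S})_{ii}\le\sum_{k=1}^{K-1}b^{2(i-k)}\le b^{-2}(W_K)_{ii}.$$
So $\Pi\ge b^2$, and $b$ is arbitrary. ∎

## Appendix D: Proof of Theorem 3

Let $w^*$ be given by Proposition 1. As long as $w\ge w^*$, we have $\tau_k(w)\le(w_k/w_k^*)\,c_0s$. So Step 1 halves $w_k$ only when $w_k\ge2w_k^*$, and the inequality $w\ge w^*$ persists. Hence Step 1 stops after $O(K\gamma)$ halvings, with $W(w)\succeq e^{1-\gamma}W_K$.

In Step 2, $\sum_j\|v_{kj}\|^2<2c_0s$. So $\sum_jn_{kj}\le s2^{a-1}+m\le s2^a$, and the padding is possible.

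Let $X_i$ be the sum of the outer products of all list entries after $i$ rounds, so that $X_0=I$. At that point, each entry has squared norm at most $\delta_i=8c_02^{i-a}$.

Suppose that $X_i\preceq2I$. The stacked vectors then satisfy $\sum zz^{\mathsf T}\preceq4I$ and $\|z\|^2\le2\delta_i$. So the signed sum has norm at most $13\sqrt{8\delta_i}$. The matrix $X_{i+1}-X_i=\sum\pm(pp^{\mathsf T}-qq^{\mathsf T})$ is the difference of the two diagonal blocks of this signed sum. Therefore,
$$\|X_{i+1}-X_i\|\le208\sqrt{c_0}\;2^{(i-a)/2}.$$
These bounds sum to less than $1/4$. This leaves room to round the vectors passed to the Fact to polynomially many bits. By induction, $\frac12I\preceq X_i\preceq2I$ for all $i\le a$.

Each final list has $s$ entries. By the pairing rule, at most $\lceil n_{kj}/2^a\rceil$ copies of actuator $j$ survive in list $k$. So the coefficient of $v_{kj}v_{kj}^{\mathsf T}$ in $X_a$ is at most $1+2^a/n_{kj}\le5m/s$. It follows that
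$$\sum_k\sum_{j\in\mathcal S_k}v_{kj}v_{kj}^{\mathsf T}\succeq\frac s{10m}I.$$
Since $w\le\mathbf 1$, we get $W_{\mathcal S}\succeq\frac s{10m}W(w)$, which proves the bound. The lists have $O(Km)$ entries in total, so the operation count is polynomial. ∎

## Appendix E: Proof of Theorem 4

Write the trajectory as a linear function of a standard Gaussian vector $\xi$, with $Cx(k)=G_k^{\mathsf T}\xi$. If the sensors at time $k$ have noise variance $1/w_k$, the conditional covariance of $\xi$ is the inverse of
$$J(w)=I+\sum_kw_kG_kG_k^{\mathsf T}.$$
Define $\tau_k(w)=w_k\operatorname{Tr}(G_k^{\mathsf T}J(w)^{-1}G_k)$.

If $H=0$, then $PC^{\mathsf T}=0$ and $\operatorname{Cov}x(k)\preceq P$ for all $k$. So all $G_k$ vanish, and the claim is trivial. Otherwise, put $\eta=H/\bar s$ and $d=\bar s\eta/(1+\eta)$, so that $H/d-1=\eta$.

We first find $w\in[e^{-\eta},1]^K$ with all $\tau_k(w)\le d$. Conditional covariances are monotone in the prior covariance, so for this step we may assume $P_0=P$.

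For $1\le T\le K$, let
$$F_T(a)=\log\det J(e^{a_0},\dots,e^{a_{T-1}},0,\dots,0),\qquad F_0=0.$$
This function is convex and nonnegative. Let $a$ minimize $F_T(a)-d\sum_ka_k$ over $a\le0$. Then (5) holds with $\delta=d$. With $a'=(0,a_0,\dots,a_{T-2})$, the argument for (6) gives
$$F_T(a')-F_T(a)\ge-d\,a_{T-1}.$$

The innovations decomposition gives $\det J(w)=\prod_k\det(I+w_kCP_kC^{\mathsf T})$, where $P_k$ is the predicted covariance at time $k$. If $P_0=P$ and $w_0=1$, then $P_1=P$. Therefore,
$$F_T(a')=H+F_{T-1}(a_0,\dots,a_{T-2})\le H+F_T(a)-\tau_{T-1}.$$
If $a_{T-1}<0$, then $\tau_{T-1}=d$. So the last two displays give $a_{T-1}\ge-\eta$.

Let $w$ be the coordinatewise maximum of the weight vectors obtained for $T=1,\dots,K$. Then $w\in[e^{-\eta},1]^K$. For each $k$, one of these vectors agrees with $w$ at $k$ and is no larger elsewhere. Hence $\tau_k(w)\le d$.

Now apply Proposition 2 with $Y=J(w)^{-1}$, taking the columns of $\sqrt{w_k}\,J(w)^{-1/2}G_k$ as the vectors $v_{kj}$. Let $J_{\mathcal S}$ be the information matrix of $\xi$ under the resulting schedule. Since $w\le\mathbf 1$,
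$$J_{\mathcal S}\succeq(1-t)I+\rho J(w)\succeq(1-t+\rho)I+\rho e^{-\eta}\sum_kG_kG_k^{\mathsf T}.$$
Here $t-\rho=\sqrt d\,(\sqrt{\bar s}-\sqrt d)/m\le s/(4m)$ and $\rho e^{-\eta}=\sigma^{-2}$. Thus,
$$J_{\mathcal S}\succeq\Big(1-\frac s{4m}\Big)J(\sigma^{-2}\mathbf 1).$$
Inverting both sides and mapping $\xi$ to the trajectory completes the proof. ∎
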